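\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Sph}{\mathbb S^{N-1}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\bOm}{\overline\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Fractional heat equations with a finite horizon]{Controllability from the exterior for fractional heat equations with a finite horizon: a criterion on the kernel and a geometric condition}
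\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the exterior controllability, on a bounded Lipschitz domain of $\R^N$, of the heat equation for a symmetric translation invariant jump operator of order $2s$ ($0<s<1$) whose kernel vanishes beyond a distance $\delta$. When the control acts on the whole exterior collar of width $\delta$, we characterize the kernels for which null controllability holds. The minimal time is comparable to $\limsup_{|\xi|\to\infty}\rho(\xi)/m(\xi)$, where $m$ is the symbol and $\rho(\xi)$ is the distance from $\xi$ to the complex set $\{\re m\le0\}$. It follows that the equation is null controllable from the collar in any time for all such kernels if $s\ge\frac12$, and for the truncated fractional Laplacian for every $s\in(0,1)$. Every number in $(0,\frac12)$ is the critical order for some smooth truncation. For the truncated fractional Laplacian and controls on a part of the collar, we find a geometric condition on chains of jumps which gives null controllability with a cost polynomial in $1/T$. If $s<\frac12$, the domain is convex and $\delta$ avoids a countable set, this condition is also necessary, up to an arbitrarily thin enlargement of the control region. The same conditions decide the controllability to positive trajectories by non-negative controls, and we give analytic bounds for the corresponding minimal time.
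\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the controllability from the exterior, with and without positivity constraints, of fractional heat equations whose interactions have a finite range. The system under study is
\begin{equation}\label{eq-main}
\begin{cases}
\partial_tu+Lu=0&\text{in }\Omega\times(0,T),\\
u=g\chi_{\cO\times(0,T)}&\text{in }(\R^N\setminus\Omega)\times(0,T),\\
u(\cdot,0)=u_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $\Omega\subset\R^N$ ($N\ge1$) is a bounded Lipschitz domain and
\[
Lv(x):=\mathrm{P.V.}\int_{\R^N}\big(v(x)-v(y)\big)K(x-y)\,dy.
\]
Throughout, the kernel $K$ is measurable and even, and there are $0<s<1$, $0<\delta_0\le\delta$ and $\Lambda\ge1$ such that
\begin{equation}\label{K}
\Lambda^{-1}|z|^{-N-2s}\chi_{\{|z|<\delta_0\}}\le K(z)\le\Lambda|z|^{-N-2s}\chi_{\{|z|<\delta\}}.
\end{equation}
The number $\delta$ is called the horizon. The equation only sees the exterior datum on the collar
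\[
\Gamma:=\{y\in\R^N\setminus\bOm:\ \dist(y,\Omega)<\delta\},
\]
and the control $g$ acts on a nonempty open set $\cO\subset\Gamma$. The model case is the \emph{truncated fractional Laplacian}, for which $K$ is a multiple of $|z|^{-N-2s}\chi_{\{|z|<\delta\}}$.

Our aim is to find out which features of the kernel and of the control region make \eqref{eq-main} controllable.

For the fractional Laplacian, the known answers are governed by the value $s=\frac12$. This threshold was found for spectral powers of the Laplacian in \cite{MZ,Mi06}. For the integral fractional Laplacian on an interval, it appears in \cite{BH} for interior controls and in \cite{WZ} for exterior controls. Koenig disproved the interior null controllability for $s<\frac12$ on the line and on the circle \cite{Ko20}, and for $s=\frac12$ on the circle \cite{Ko17}, when the control misses an interval. In this weakly dissipative range, the positive results of \cite{AK} require control sets which are thick at all scales. See also \cite{BWZ25} for the control of finitely many modes in several dimensions.

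Positivity constraints were studied for local heat equations in \cite{LTZ,PZ}, and for the fractional one with interior controls in \cite{BWZ}. Our starting point is the work of Antil, Biccari, Ponce, Warma and Zamorano \cite{ABPWZ} on non-negative exterior controls on an interval, again with $s>\frac12$. These authors ask for results in several dimensions and for analytic lower bounds on the minimal constrained time.

In \cite{ABPWZ,BH,WZ} the threshold comes from the M\"untz condition $\sum\lambda_n^{-1}<\infty$ on the eigenvalues. A truncation of the kernel is a bounded perturbation of the operator and does not affect this condition. One could thus expect the same threshold for \eqref{eq-main}. We show that this is false. An exterior control reaches the domain through the kernel, and the outcome depends on how far the kernel is from being analytic. Our results are the following.

\begin{itemize}
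\item[(i)] For $\cO=\Gamma$ and every kernel satisfying \eqref{K}, Theorem \ref{th-criterion} determines the minimal null controllability time, up to constant factors, from the symbol of $L$. This gives necessary and sufficient conditions for null controllability in every time and in some time. The first one always holds when $s\ge\frac12$, the value $s=\frac12$ included.

\item[(ii)] Theorem \ref{th-radial} evaluates the criterion for explicit radial kernels. The truncated fractional Laplacian is null controllable from $\Gamma$ in any time for \emph{every} $s\in(0,1)$. With the cut-off $\exp(-(\delta-|z|)^{-\gamma})$, the critical order is $s=\gamma/(2+2\gamma)$. At this order the minimal time is positive and finite, although no constraint is imposed.

\item[(iii)] Theorem \ref{th-geom} treats controls on a part of the collar, for radial analytic kernels with an edge of finite order, such as the truncated fractional Laplacian. Suppose that all straight chains of jumps of length $\delta$ lead to the control region, in the sense of Definition \ref{def-J}. Then null controllability holds for every $s$, with a cost \emph{polynomial} in $1/T$. If some chain misses $\overline\cO$ at both ends, null controllability fails for $s<\frac12$, fails in small time for $s=\frac12$, and has an at least exponential cost for $s>\frac12$.

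\item[(iv)] Theorem \ref{th-pos} shows that the same conditions decide the controllability to positive trajectories by non-negative controls. It also bounds the minimal constrained time from above and, under a mild condition on the data, from below.
\end{itemize}

Operators with a finite horizon are standard in nonlocal diffusion and peridynamics, where the exterior condition is called a volume constraint \cite{DGLZ}. They are also used to approximate the fractional Laplacian \cite{DG}. Their optimal control has been studied (see e.g. \cite{MSS}), but we know of no earlier null controllability result for \eqref{eq-main}. The survey \cite{CCEM} lists general kernels among the open directions in the control of nonlocal equations. One difficulty is that the unique continuation property of the fractional Laplacian from arbitrary open sets fails when the horizon is finite; see \cite{BS} for a study of this property for L\'evy operators.

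The proofs use neither eigenvalue asymptotics nor Carleman estimates. For (i), we estimate the Fourier transform of the adjoint state at the complex frequencies that the equation does not damp, and we return to real frequencies by a Phragm\'en--Lindel\"of argument. This is in the spirit of H\"ormander's conditions for operators with constant coefficients \cite{Ho73}. For $s>\frac12$ one could use the Lebeau--Robbiano method in $\R^N$ instead, so the substance of (i) lies in the range $s\le\frac12$.

For (iii), we show that $L$ acts on wave packets as a three-term difference operator of step $\delta$, and we solve this recursion sideways, as in the flatness method \cite{MRR}. The resulting condition is a discrete analogue of the one in \cite{BLR}. The idea of playing microlocal analyticity against compact support comes from integral geometry \cite{BQ}, and the final telescoping argument comes from \cite{Mi10}. The negative results use coherent states, as in \cite{Ko20}. The passage to non-negative controls follows \cite{ABPWZ,LTZ,PZ}.

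The paper is structured as follows. Section \ref{sec-2} contains the notations, the main results and the basic facts on \eqref{eq-main}. In Section \ref{sec-3} we establish the analytic tools. The main results are proved in Section \ref{sec-4}, and Section \ref{sec-5} lists some open problems.

\section{Notations, main results and preliminaries}\label{sec-2}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of the real space $L^2(\Omega)$. Functions on $\Omega$ or on $\Gamma$ are extended by zero, and $\widehat v(\zeta):=\int e^{-i\zeta\cdot x}v(x)\,dx$. The letters $c,C$ denote positive constants which may change from line to line. After a translation, we may assume that
\[
\Omega\cup\Gamma\subset B(0,R),\qquad R:=\diam\Omega+\delta.
\]

\subsection{The operator and its symbol}
The symbol of $L$ is the entire function
\[
m(\zeta):=\int_{\R^N}(1-\cos\zeta\cdot z)K(z)\,dz,\qquad\zeta\in\CC^N.
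\]
Thus $Le^{\pm i\zeta\cdot x}=m(\zeta)e^{\pm i\zeta\cdot x}$. By \eqref{K}, $m>0$ on $\R^N\setminus\{0\}$, and $1+m(\xi)$ is comparable to $1+|\xi|^{2s}$ on $\R^N$. We set
\begin{equation}\label{ell}
E:=\{\zeta\in\CC^N:\ \re m(\zeta)\le0\},\qquad\rho(\xi):=\dist(\xi,E),\qquad
\ell:=\limsup_{\xi\in\R^N,\ |\xi|\to\infty}\frac{\rho(\xi)}{m(\xi)}\in[0,\infty].
\end{equation}
Since $0\in E$, we have $\rho(\xi)\le|\xi|$. Carath\'eodory's inequality for functions with positive real part, applied on the complex lines through $\xi\in\R^N$, gives
\begin{equation}\label{cara}
|m(\zeta)|\le3m(\xi)\qquad\text{if }|\zeta-\xi|\le\rho(\xi)/2.
\end{equation}

Let $A$ be the self-adjoint operator in $L^2(\Omega)$ associated with the Dirichlet form
\[
\mathcal F(u,v):=\frac12\int_{\R^N}\int_{\R^N}(u(x)-u(y))(v(x)-v(y))K(x-y)\,dxdy
\]
on $\{u\in H^s(\R^N):u=0\text{ outside }\Omega\}$. It has a compact resolvent and a first eigenvalue $\lambda_1>0$. The semigroup $e^{-tA}$ preserves positivity and is contractive in every $L^p(\Omega)$. If $w\in C_c^2(\Omega)$, then $w\in D(A)$ and $Aw=(Lw)|_\Omega$. The nonlocal normal derivative of $v\in L^2(\Omega)$ is
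\[
\cN v(y):=-\int_\Omega v(x)K(y-x)\,dx,\qquad y\in\Gamma.
\]

\subsection{Main results}
Solutions of \eqref{eq-main} are defined in Section \ref{sec-wp}. The system is \emph{null controllable in time $T$} if for every $u_0\in L^2(\Omega)$ there is $g\in L^\infty(\cO\times(0,T))$ such that $u(\cdot,T)=0$ in $\Omega$. The \emph{cost} $\cC(T)$ is the least constant for which one can always achieve this with $\|g\|_{L^\infty}\le\cC(T)\|u_0\|$. It is finite exactly when the system is null controllable in time $T$. We let
\[
T_0:=\inf\{T>0:\ \cC(T)<\infty\}\in[0,\infty].
\]

The first result needs no regularity and no rotational symmetry of the kernel.

\begin{theorem}\label{th-criterion}
Let $K$ satisfy \eqref{K} and let $\cO=\Gamma$. There is $c>0$, depending only on $\Omega$, such that
\[
c\,\ell\le T_0\le18R\,\ell.
\]
Hence \eqref{eq-main} is null controllable in every time if and only if $\rho(\xi)=o(|\xi|^{2s})$, and in some time if and only if $\rho(\xi)=O(|\xi|^{2s})$, as $|\xi|\to\infty$. If $s\ge\frac12$, then $\ell=0$ and $T_0=0$.
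\end{theorem}

Next, we consider the radial kernels
\begin{equation}\label{radial}
K(z)=\frac{q(|z|)\,(\delta-|z|)^p}{|z|^{N+2s}}\exp\Big(-\frac b{(\delta-|z|)^\gamma}\Big)\chi_{\{|z|<\delta\}},
\end{equation}
where $q$ is positive and real analytic on $[0,\delta]$, $p\ge0$, $b\ge0$ and $\gamma>0$. We set $\sigma:=\gamma/(1+\gamma)$. The truncated fractional Laplacian corresponds to $b=p=0$ and a constant $q$.

\begin{theorem}\label{th-radial}
Let $K$ be given by \eqref{radial} and let $\cO=\Gamma$.
\begin{enumerate}
\item If $b=0$, then $T_0=0$ for every $0<s<1$.
\item If $b>0$, then $T_0=0$ for $2s>\sigma$, $\ 0<T_0<\infty$ for $2s=\sigma$, and $T_0=\infty$ for $2s<\sigma$.
\end{enumerate}
\end{theorem}

For instance, the usual cut-off $\exp(-1/(1-|z|^2/\delta^2))$ has $\gamma=1$, so its critical order is $s=\frac14$.

We turn to controls on a part of the collar. Let $Z$ be the closure of $\Gamma\setminus\cO$.

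\begin{definition}\label{def-J}
The set $\cO$ satisfies the \emph{jump control condition} if for every $x\in\bOm$ and $\theta\in\Sph$ there are $\theta'\in\{\theta,-\theta\}$ and $n\ge1$ such that the points $x_j:=x+j\delta\theta'$ satisfy
\[
x_1,\dots,x_n\notin Z\qquad\text{and}\qquad x_n,x_{n+1}\notin\bOm.
\]
An \emph{unseen chain} is a family $x_j=x_0+j\delta\theta$, $0\le j\le n+1$, with $n\ge1$ and $\theta\in\Sph$, such that
\[
x_1,\dots,x_n\in\Omega\qquad\text{and}\qquad x_0,x_{n+1}\notin\overline{\Omega\cup\cO}.
\]
\end{definition}

\begin{theorem}\label{th-geom}
Let $K$ be given by \eqref{radial} with $b=0$, and let $0<s<1$.
\begin{enumerate}
\item If $\cO$ satisfies the jump control condition, then \eqref{eq-main} is null controllable in every time. In addition, there are $C,M>0$ such that $\cC(T)\le CT^{-M}$ for $0<T\le1$.
\item Assume that there is an unseen chain. Then $T_0=\infty$ if $s<\frac12$, and $T_0>0$ if $s=\frac12$. If $s>\frac12$, then $\cC(T)\ge\exp(cT^{-1/(2s-1)})$ for small $T$.
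\item Let $\Omega$ be convex and let $\delta$ lie outside a countable set which depends only on $\Omega$. If there is no unseen chain, then for every $\eps>0$ the set $\cO_\eps:=\{y\in\Gamma:\dist(y,\Omega\cup\cO)<\eps\}$ satisfies the jump control condition.
\end{enumerate}
\end{theorem}

\begin{remark}
Let us illustrate this result.
\begin{enumerate}
\item The jump control condition holds for any $\Omega$ if $\cO=\Gamma$, and more generally if $\diam Z<2\delta$.
\item Let $\Omega=(-1,1)$ and $\delta\le2$. The one-sided region $\cO=(1,1+\delta)$ satisfies the condition. If any subinterval is removed from it, an unseen chain appears, and null controllability is lost for $s<\frac12$.
\item If $\delta>\diam(\Omega\cup\cO)$, the system for the truncated fractional Laplacian is the one for $(-\Delta)^s$, after multiplying the state and the control by an exponential in $t$. Every $x\in\Omega$ then gives an unseen chain $x-\delta\theta,\,x,\,x+\delta\theta$. So the setting of \cite{ABPWZ,WZ} with a bounded control region falls under part (2).
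\end{enumerate}
\end{remark}

Finally, let $\overline u$ be a solution of \eqref{eq-main} with data $\overline u_0\in L^2(\Omega)$ and $\overline g\in L^\infty(\cO\times(0,\infty))$, where $\overline g\ge\alpha$ for a constant $\alpha>0$. For $u_0\in L^2(\Omega)$ we put $z_0:=u_0-\overline u_0$ and
\[
T_{\min}:=\inf\big\{T>0:\ \exists\,0\le g\in L^\infty(\cO\times(0,T))\text{ such that }u(\cdot,T)=\overline u(\cdot,T)\big\}.
\]
If $u_0\ge0$, the states produced by these controls are non-negative.

\begin{theorem}\label{th-pos}
Let $K$ satisfy \eqref{K} and let $\cO\subset\Gamma$ be a nonempty open set.
\begin{enumerate}
\item $T_{\min}$ is finite for every $u_0\in L^2(\Omega)$ if and only if $T_0<\infty$. For every $T>T_0$,
\[
T_{\min}\le T+\frac1{\lambda_1}\log^+\frac{\cC(T)\|z_0\|}\alpha.
\]
\item Let $w\in C_c^\infty(\Omega)$ satisfy $(z_0,w)>0$, and set
\[
S:=\|z_0\|_{L^1}+|\Omega|\,\|\overline g\|_{L^\infty},\qquad\tau_w:=\frac{(z_0,w)}{3S\|Lw\|_{L^\infty}}.
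\]
If $w\ge0$, then $T_{\min}\ge\tau_w$. If $\dist(\supp w,\partial\Omega)>\delta$, then $T_{\min}\ge\min\{\tau_w,(2\|L\eta\|_{L^\infty})^{-1}\}$ for any $\eta\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $\supp Lw$.
\end{enumerate}
\end{theorem}

In particular, $T_{\min}>0$ unless $u_0\le\overline u_0$ in $\Omega$ and $u_0=\overline u_0$ at distance greater than $\delta$ from $\partial\Omega$. In the situation of Theorem \ref{th-geom}(1), we get $T_{\min}\le C(\|z_0\|/\alpha)^{1/M}$ when $\|z_0\|/\alpha$ is small.

\subsection{Well-posedness and duality}\label{sec-wp}
We need a version of the integration by parts formula of \cite{DRV} which is valid on all of $D(A)$.

\begin{lemma}\label{lem-ibp}
Let $v\in D(A)$, $w\in C^2(\R^N;\CC)$ and $\varphi\in L^2(\Omega)$. Then
\begin{gather}
\|\cN v\|_{L^1(\Gamma)}\le\|Av\|_{L^1(\Omega)},\qquad\int_0^\infty\|\cN e^{-tA}\varphi\|_{L^1(\Gamma)}\,dt\le\|\varphi\|_{L^1(\Omega)},\label{adm}\\
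\int_\Omega v\,Lw\,dx=\int_\Omega w\,Av\,dx+\int_\Gamma w\,\cN v\,dy.\label{ibp}
\end{gather}
\end{lemma}

\begin{proof}
Let $\kappa(x):=\int_{\R^N\setminus\Omega}K(x-y)\,dy$ and $v_n:=\max\{-1,\min\{1,nv\}\}$. Then $(Av,v_n)=\mathcal F(v,v_n)\ge\int_\Omega\kappa vv_n$. Letting $n\to\infty$, we obtain
\[
\|\cN v\|_{L^1(\Gamma)}\le\int_\Omega\kappa|v|\,dx\le\|Av\|_{L^1(\Omega)}.
\]
The second bound in \eqref{adm} follows, because $\int_0^\infty|e^{-tA}\varphi|\,dt\le A^{-1}|\varphi|$.

Let $d(x):=\dist(x,\partial\Omega)$. The exterior cone property and \eqref{K} give $d^{-2s}\le C(1+\kappa)$ in $\Omega$. Hence $vd^{-2s}\in L^1(\Omega)$. Take $\eta_\eps\in C_c^\infty(\Omega)$ equal to $1$ where $d>\eps$, with derivatives of order $j\le2$ bounded by $C\eps^{-j}$. The elementary bound
\[
|Lf(x)|\le Cr^{2-2s}\sup_{B(x,r)}|D^2f|+Cr^{-2s}\sup_{B(x,\delta)}|f|,
\]
used with $r=d(x)/2$, shows that $|L(\eta_\eps w)|\le Cd^{-2s}$ in $\Omega$, uniformly in $\eps$. Moreover, for $x\in\Omega$,
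\[
L(\eta_\eps w)(x)\to Lw(x)+\int_\Gamma w(y)K(x-y)\,dy\qquad\text{as }\eps\to0.
\]
Now \eqref{ibp} follows from $\int_\Omega\eta_\eps w\,Av=\int_\Omega v\,L(\eta_\eps w)$ by dominated convergence.
\end{proof}

In view of \eqref{ibp}, we define solutions by transposition.

\begin{definition}
For $u_0\in L^2(\Omega)$ and $g\in L^\infty(\cO\times(0,T))$, the solution of \eqref{eq-main} is $u(t):=e^{-tA}u_0+P_tg$, where
\begin{equation}\label{transp}
(P_tg,\varphi)=-\int_0^t\int_\cO g(y,\tau)\,\cN e^{-(t-\tau)A}\varphi(y)\,dyd\tau\qquad\text{for all }\varphi\in L^2(\Omega).
\end{equation}
\end{definition}

By \eqref{adm}, $P_tg$ is well defined and $\|P_tg\|_{L^\infty}\le\|g\|_{L^\infty}$. Clearly $P_tg\ge0$ if $g\ge0$. By the uniform boundedness principle and the Hahn--Banach theorem, null controllability in time $T$ is equivalent to the observability inequality
\begin{equation}\label{obs}
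\|e^{-TA}\varphi\|\le C\int_0^T\|\cN e^{-tA}\varphi\|_{L^1(\cO)}\,dt\qquad\text{for all }\varphi\in L^2(\Omega),
\end{equation}
and the best constant in \eqref{obs} is $\cC(T)$.

Taking $w=e^{-i\zeta\cdot x}$ in \eqref{ibp}, we get
\begin{equation}\label{four}
m\,\widehat v=\widehat{Av}+\widehat{\cN v}\qquad\text{on }\CC^N.
\end{equation}
Therefore $\psi(t):=e^{-tA}\varphi$ satisfies
\begin{equation}\label{duh}
\widehat\psi(\zeta,t)=e^{-tm(\zeta)}\widehat\varphi(\zeta)+\int_0^te^{-(t-\tau)m(\zeta)}\widehat{\cN\psi}(\zeta,\tau)\,d\tau,\qquad\zeta\in\CC^N.
\end{equation}
On $\R^N$, $e^{-tm}$ is the Fourier transform of a probability density $p_t\in L^2(\R^N)$, by the L\'evy--Khintchine formula. Thus
\begin{equation}\label{duh2}
\psi(t)=p_t*\varphi+\int_0^tp_{t-\tau}*\cN\psi(\tau)\,d\tau.
\end{equation}
If $\varphi\ge0$, the last term is non-positive. It follows that, for every $\varphi\in L^2(\Omega)$,
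\begin{equation}\label{ultra}
\|e^{-tA}\varphi\|\le\|p_t\|_{L^2(\R^N)}\|\varphi\|_{L^1(\Omega)}.
\end{equation}

\section{Complex frequencies and wave packets}\label{sec-3}

\subsection{A Phragm\'en--Lindel\"of principle}
We show that a bound for a Fourier transform on the set $E$ propagates to $\R^N$, with a constant independent of the size of the function.

\begin{lemma}\label{lem-beur}
Let $f$ be entire and $U$ subharmonic in $\CC$, and let $d>0$. Assume that $\re f(z')\le0$ for some $|z'|\le d$. Let $M_0\le M_1$ be such that $U\le M_1$ on $\{|z|\le2d\}$, and $U\le M_0$ at the points of this disc where $\re f\le0$. Then $U(0)\le\frac15M_0+\frac45M_1$.
\end{lemma}

\begin{proof}
We may assume that $\re f(0)>0$. By the minimum principle, the closed set $\{\re f\le0\}$ meets every circle $|z|=r$ with $d\le r\le2d$. By the Beurling--Nevanlinna projection theorem \cite[Section 4.5]{Ra}, its harmonic measure in the disc, seen from $0$, is at least that of the segment $[d,2d]$. The latter equals $\frac2\pi\arcsin\frac13>\frac15$. We conclude by the two-constants theorem.
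\end{proof}

The next lemma is false for the homogeneous symbol $|\xi|^{2s}$. It is a consequence of the finite horizon.

\begin{lemma}\label{lem-dense}
For every $\eps>0$ there is $C_\eps>0$ with the following property. For all $\theta\in\Sph$ and $z\in\CC$ there is $z'\in\CC$ such that $z'\theta\in E$ and $|z'-z|\le\eps|z|+C_\eps$. In particular, $\rho(\xi)=o(|\xi|)$.
\end{lemma}

\begin{proof}
Assume the contrary. Since $0\in E$, there are then $\theta_j\to\theta$, $t_j\to\infty$ and a fixed disc $D\subset\CC$ on which all the functions $f_j(z):=m(t_jz\theta_j)$ have positive real part.

Let $H(\theta)\ge\delta_0$ be the maximum of $\theta\cdot y$ over the support of the measure $K(y)\,dy$. The functions $V_j:=t_j^{-1}\log|f_j|$ are subharmonic in $\CC$. Since $|1-\cos w|\le|w|^2e^{|\im w|}$, we have $V_j(z)\le H(\theta)|\im z|+o(1)$ locally uniformly. Since
\[
-f_j(\pm i)=\int_{\R^N}\big(\cosh(t_j\theta_j\cdot y)-1\big)K(y)\,dy
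\]
and $K\ge0$, we also have $V_j(\pm i)\to H(\theta)$.

By the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{Ho}, a subsequence converges in $L^1_{\rm loc}(\CC)$ to a subharmonic function $V$, and $\limsup V_j\le V$ pointwise along it. Thus $V-H(\theta)|\im z|$ is non-positive and vanishes at $\pm i$. By the maximum principle, it vanishes in both open half-planes.

On the other hand, $\log f_j$ is holomorphic in $D$, with imaginary part bounded by $\pi/2$. Its derivative is therefore locally bounded in $D$, uniformly in $j$. Hence $\nabla V_j\to0$ locally uniformly in $D$, and $V$ is constant in $D$. This contradicts $H(\theta)>0$.
\end{proof}

\begin{proposition}\label{prop-PL}
If $s\ge\frac12$, then $\ell=0$. For any $0<s<1$, if $\ell<\infty$ and $\tau>18R\ell$, there is $C_\tau>0$ such that, for every $\varphi\in L^2(\Omega)$,
\[
|\widehat\varphi(\zeta)|\le e^{R|\im\zeta|}\ \text{ on }E\qquad\Longrightarrow\qquad|\widehat\varphi(\xi)|\le C_\tau e^{\tau m(\xi)}\ \text{ on }\R^N.
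\]
\end{proposition}

\begin{proof}
The first assertion follows from Lemma \ref{lem-dense}. Let $\varphi\ne0$ and $U:=\log|\widehat\varphi|$. We have $U(\zeta)\le\log\|\varphi\|_{L^1}+R|\im\zeta|$, so the suprema below are finite. All constants are independent of $\varphi$.

\smallskip
{\bf Case 1: $s<\frac12$.} Let $M:=\sup_{\R^N}(U-\tau m)$. We have to bound $M$ from above, and we may assume that $M\ge0$. For $\xi,y\in\R^N$,
\[
|m(\xi+y)-m(\xi)|\le\int_{\R^N}\min\{2,|y||z|\}K(z)\,dz\le C|y|^{2s}.
\]
For $\xi',y\in\R^N$, the function $z\mapsto e^{iR|y|z}\widehat\varphi(\xi'+zy)$ is bounded in the upper half-plane. Since $2s<1$, the Poisson inequality gives
\[
U(\xi'+iy)\le R|y|+\frac1\pi\int_\R\frac{M+\tau m(\xi'+ty)}{1+t^2}\,dt\le R|y|+M+\tau m(\xi')+C\tau|y|^{2s}.
\]
Combining the last two estimates, we find $C_1=C_1(\tau)\ge0$ such that
\[
U(\zeta)\le M+\tau m(\xi)+2R|\zeta-\xi|+C_1\qquad\text{for all }\xi\in\R^N,\ \zeta\in\CC^N.
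\]
Let $\xi\ne0$. We apply Lemma \ref{lem-beur} on the complex line through $\xi$ and a nearest point of $E$, with origin at $\xi$. We take $f=m$, $d=\rho(\xi)$, $M_0=2Rd$ and $M_1=M+\tau m(\xi)+4Rd+C_1$. This yields
\[
U(\xi)-\tau m(\xi)\le\tfrac45M+\tfrac15\big(18R\rho(\xi)-\tau m(\xi)\big)+C_1.
\]
The middle term is bounded from above, because $\tau>18R\ell$. Also $U(0)\le0$. Taking the supremum, we get $M\le\frac45M+C$, as required.

\smallskip
{\bf Case 2: $s\ge\frac12$.} Fix $\eps>0$ and $\theta\in\Sph$, and let
\[
M:=\sup_{z\in\CC}\big(U(z\theta)-R|\im z|-\eps|z|\big).
\]
Again we may assume that $M\ge0$. Let $\eps':=\eps/(10(R+\eps))$. By Lemma \ref{lem-dense}, we can apply Lemma \ref{lem-beur} on the line $\CC\theta$, around any point $z$, with $d=\eps'|z|+C_{\eps'}$ and
\[
M_0=R|\im z|+2Rd,\qquad M_1=M+R|\im z|+\eps|z|+2(R+\eps)d.
\]
We obtain
\[
U(z\theta)-R|\im z|-\eps|z|\le\tfrac45M-\tfrac15\eps|z|+2(R+\eps)d=\tfrac45M+2(R+\eps)C_{\eps'}.
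\]
Hence $M\le10(R+\eps)C_{\eps'}$ for every $\theta$, so that $U(\xi)\le\eps|\xi|+C(\eps)$ on $\R^N$. Since $|\xi|\le C(1+m(\xi))$, it suffices to take $\eps$ small.
\end{proof}

\subsection{Wave packets}
Let $\xi_0\in\R^N$ and $2\le\omega\le|\xi_0|$. For $Q$ holomorphic in the complex ball $\{|\zeta-\xi_0|<\omega\}$, we define
\[
\Phi[Q](x):=\int_{|\xi-\xi_0|<\omega/2}e^{ix\cdot\xi}\,Q(\xi)\,e^{-|\xi-\xi_0|^2/\omega}\,d\xi.
\]
This function is smooth, its $C^1(\R^N)$ norm is at most $C|\xi_0|^{N+1}$ times the supremum of $|Q|$ over the domain of integration, and $L\Phi[Q]=\Phi[mQ]$.

\begin{lemma}\label{lem-packet}
Let $0<d\le1$, and assume that $|Q(\zeta)|\le Me^{d|\im\zeta|/2}$ in the ball. Then, for $|x|\ge d$, the function $\Phi[Q]$ and its derivatives of order at most two are bounded by $CM|\xi_0|^{N+2}e^{-d^2\omega/16}$, where $C=C(N)$.
\end{lemma}

\begin{proof}
Let $\mathbf e:=x/|x|$. We integrate first along the chords of $\{|\xi-\xi_0|<\omega/2\}$ parallel to $\mathbf e$. By Cauchy's theorem, each chord can be replaced by the other three sides of the rectangle $\{\xi+iy\mathbf e:\ \xi\text{ in the chord},\ 0\le y\le d\omega/4\}$. This rectangle lies in the complex ball, and on it the integrand is bounded by
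\[
M\exp\Big(-\frac{dy}2+\frac{y^2}\omega-\frac{|\xi-\xi_0|^2}\omega\Big)\le M\exp\Big(-\frac{dy}4-\frac{|\xi-\xi_0|^2}\omega\Big).
\]
On the three sides, either $y=d\omega/4$ or $|\xi-\xi_0|=\omega/2$. So the bound is at most $Me^{-d^2\omega/16}$ there. Each derivative in $x$ brings a factor bounded by $2|\xi_0|$.
\end{proof}

Lower bounds for the cost will come from the following lemma.

\begin{lemma}\label{lem-quasi}
Assume that $\cC(T)<\infty$. Let $\Psi\in C_c^\infty(\Omega\times[0,T];\CC)$ and $f:=(\partial_t+L)\Psi$. Then, with $C=C(\Omega,\delta)$,
\[
\|\Psi(T)\|_{L^\infty}^{1+N/2}\le CT\big(1+\cC(T)\big)\,\|\nabla\Psi(T)\|_{L^\infty}^{N/2}\,\|f\|_{L^\infty((\Omega\cup\cO)\times(0,T))}.
\]
\end{lemma}

\begin{proof}
We may assume that $\Psi$ is real. We have $\cN\Psi=f$ on $\cO$, and
\[
\psi(t):=e^{-tA}\Psi(0)=\Psi(t)-\int_0^te^{-(t-\tau)A}f(\tau)|_\Omega\,d\tau.
\]
By \eqref{adm}, $\int_0^T\|\cN\psi\|_{L^1(\cO)}\,dt\le\int_0^T\|f\|_{L^1(\Omega\cup\cO)}\,dt$. Hence \eqref{obs} gives
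\[
\|\Psi(T)\|\le CT(1+\cC(T))\|f\|_{L^\infty((\Omega\cup\cO)\times(0,T))}.
\]
It remains to use the elementary inequality $\|w\|_{L^\infty}^{1+N/2}\le C\|\nabla w\|_{L^\infty}^{N/2}\|w\|_{L^2}$.
\end{proof}

\subsection{The symbol of a radial kernel}
From here to the end of the section, $K$ is given by \eqref{radial}. Then $m(\xi)=\widetilde m(|\xi|)$, where $\widetilde m$ is an even entire function of one variable.

\begin{lemma}\label{lem-symbol}
There are $R_0>0$ and holomorphic functions $m_0,a_+,a_-$ on $\Sigma:=\{|w|>R_0,\ |\arg w|<1/R_0\}$ such that
\begin{equation}\label{decomp}
\widetilde m(w)=m_0(w)+a_+(w)e^{i\delta w}+a_-(w)e^{-i\delta w},\qquad c|w|^{2s}\le\re m_0(w)\le|m_0(w)|\le C|w|^{2s}.
\end{equation}
The function $m_0$ is real on the real axis. If $b=0$, then $|a_\pm(w)|$ is comparable to $|w|^{-p-(N+1)/2}$. If $b>0$, then $e^{-C|w|^\sigma}\le|a_\pm(w)|\le e^{-c|w|^\sigma}$.
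\end{lemma}

\begin{proof}
We enlarge $R_0$ whenever necessary. In polar coordinates,
\[
\widetilde m(w)=\int_0^\delta\big(1-j(wr)\big)K_0(r)\,dr,\qquad K_0(r):=|\Sph|\,r^{-1-2s}q(r)(\delta-r)^pe^{-b(\delta-r)^{-\gamma}},
\]
where $j(w)$ is the mean of $\cos(w\theta_1)$ over $\Sph$. By the asymptotics of the Hankel functions \cite[Chapter 7]{Ol}, we have $j(w)=e^{iw}h_+(w)+e^{-iw}h_-(w)$ for $\re w>0$. Here $h_\pm$ are holomorphic, $h_-(w)=\overline{h_+(\overline w)}$, and $h_+(w)=c_Nw^{-(N-1)/2}(1+O(1/|w|))$ for $|w|\ge1$, with $c_N\ne0$.

\smallskip
{\bf Step 1: the decomposition.} Let $\vartheta_0:=\pi/2$ if $b=0$, and $\vartheta_0:=\pi/(2+2\gamma)$ if $b>0$. Choose $0<y_0<\delta/10$ so that $q$ is holomorphic within distance $2y_0$ of $[0,\delta]$, and let $r_0:=\delta-y_0e^{-i\vartheta_0}$. Then $\im r_0>0$. The function $K_0$ is holomorphic in the triangle with vertices $0,r_0,\delta$, and satisfies $|K_0(r)|\le C|r|^{-1-2s}$ there. Splitting the integral at $r=1/|w|$, we get for $w\in\Sigma$
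\[
\widetilde m(w)=O(|w|^{2s})-I_+-I_-,\qquad I_\pm:=\int_{1/|w|}^\delta e^{\pm iwr}h_\pm(wr)K_0(r)\,dr.
\]
In $I_+$ we deform the path as follows. It runs along the circle $|r|=1/|w|$ up to the segment $[0,r_0]$, then along this segment to $r_0$, and then straight to $\delta$. On the first two pieces $e^{iwr}h_+(wr)$ is bounded, so they contribute $O(|w|^{2s})$. The third piece equals $-a_+(w)e^{i\delta w}$, where, with $r=\delta-v$,
\begin{align*}
a_+(w)&:=-\int_0^{y_0e^{-i\vartheta_0}}e^{-iwv}h_+(w(\delta-v))K_0(\delta-v)\,dv\\
&\phantom:=w^{-\frac{N-1}2}\int_0^{y_0e^{-i\vartheta_0}}e^{-iwv-bv^{-\gamma}}v^pG(v,w)\,dv.
\end{align*}
The function $G$ is holomorphic for $|v|\le y_0$, and $G=G_0+O(|v|+1/|w|)$ with $G_0\ne0$. We treat $I_-$ symmetrically, with $a_-(w):=\overline{a_+(\overline w)}$. We define $m_0$ by the identity in \eqref{decomp}. It is holomorphic, real on the real axis, and $O(|w|^{2s})$.

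\smallskip
{\bf Step 2: the size of $a_\pm$.} If $b=0$, then $v=-iy$ and $e^{-iwv}=e^{-wy}$. So the last integral is a nonzero constant times $w^{-p-1}(1+O(1/|w|))$.

If $b>0$, we rotate the path to the direction $e^{-i\vartheta}$, with $\vartheta:=(\pi/2+\arg w)/(1+\gamma)$. For large $R_0$, $\vartheta$ is close to $\vartheta_0$ and $\cos(\gamma\vartheta)\ge c$. The additional arc on $|v|=y_0$ contributes $O(e^{-c|w|})$. With $v=|w|^{-1/(1+\gamma)}ye^{-i\vartheta}$, we have
\[
-iwv-bv^{-\gamma}=-|w|^\sigma e^{i\gamma\vartheta}(y+by^{-\gamma}).
\]
The convex function $y+by^{-\gamma}$ has a nondegenerate minimum on $(0,\infty)$, with value $c_0>0$. By Laplace's method \cite[Chapter 4]{Ol}, $|a_+(w)|$ is comparable to a fixed power of $|w|$ times $\exp(-c_0\cos(\gamma\vartheta)|w|^\sigma)$.

\smallskip
{\bf Step 3: the real part of $m_0$.} For large real $w$, we have $m_0(w)=\widetilde m(w)+O(1)\ge cw^{2s}$. Cauchy's estimate gives $m_0'(w)=O(|w|^{2s-1})$ in a smaller sector. Hence $\re m_0\ge c|w|^{2s}$ in $\Sigma$ once $R_0$ is large.
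\end{proof}

For $\zeta$ near $\mu\theta$, where $\mu>0$ and $\theta\in\Sph$, we write $[\zeta]:=(\zeta\cdot\zeta)^{1/2}$. If $\eps$ is small, this function is holomorphic in the ball $|\zeta-\mu\theta|<\eps\mu$. There, it is real at real points, its gradient is $\theta+O(\eps)$, and $m(\zeta)=\widetilde m([\zeta])$. Consequently, in this ball,
\begin{equation}\label{bracket}
\big|[\zeta]-\mu\big|\le2|\zeta-\mu\theta|,\qquad\big|\im([\zeta]-\theta\cdot\zeta)\big|\le C\eps|\im\zeta|.
\end{equation}
We take $\xi_0=\mu\theta$ and $\omega=\eps\mu$ in the definition of $\Phi$. For $\eps$ small and $\mu$ large, the disc $D_\mu:=\{|w-\mu|<2\eps\mu\}$ lies in $\Sigma$. For $j\in\mathbb Z$ and $B$ bounded and holomorphic in $D_\mu$, we set
\[
\Phi_j[B]:=\Phi\big[B([\cdot])e^{-ij\delta[\cdot]}\big].
\]
By \eqref{decomp}, $L$ acts on these functions as a three-term difference operator:
\begin{equation}\label{three}
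L\Phi_j[B]=\Phi_{j-1}[a_+B]+\Phi_j[m_0B]+\Phi_{j+1}[a_-B].
\end{equation}

\begin{lemma}\label{lem-move}
Given $0<d\le1$ and $k\ge1$, one can fix $\eps>0$ so that the following holds, uniformly for large $\mu$, $\theta\in\Sph$ and $|j|\le k+1$:
\[
\|\Phi_j[B]\|_{C^1(\R^N)}\le C\mu^{N+1}\sup|B|,\qquad\|\Phi_j[B]\|_{C^2(\{|y-j\delta\theta|\ge d\})}\le Ce^{-c\mu}\sup|B|.
\]
\end{lemma}

\begin{proof}
The first bound is clear. We have $\Phi_j[B](y)=\Phi[Q](y-j\delta\theta)$, with $Q(\zeta):=B([\zeta])e^{-ij\delta([\zeta]-\theta\cdot\zeta)}$. By \eqref{bracket}, Lemma \ref{lem-packet} applies to $Q$ as soon as $C\eps(k+1)\delta\le d/2$.
\end{proof}

\subsection{An interpolation inequality}
Under the jump control condition, finitely many time derivatives of the observation, at a single instant, determine the state in a H\"older way.

\begin{proposition}\label{prop-holder}
Let $b=0$ and let $\cO$ satisfy the jump control condition. There are $k\ge1$, $0<\nu<1$ and $C>0$ such that
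\begin{equation}\label{holder}
\|v\|\le C\Big(\sum_{l=0}^{k-1}\|\cN A^lv\|_{L^1(\cO)}\Big)^\nu\|A^kv\|^{1-\nu}\qquad\text{for all }v\in D(A^k).
\end{equation}
\end{proposition}

\begin{proof}
For a fixed sign and a fixed $n$, the requirements of the jump control condition are open in $(x,\theta)$. By compactness, there are $k\ge1$ and $0<d\le1$ with the following property. Whenever $\dist(x,\Omega)\le d$ and $\theta\in\Sph$, there are $\theta'=\pm\theta$ and $1\le n\le k$ such that
\begin{equation}\label{margin}
\dist(x_j,Z)\ge d\quad(1\le j\le n),\qquad\dist(x_n,\Omega)\ge d,\qquad\dist(x_{n+1},\Omega)\ge d.
\end{equation}
We fix $\eps$ by Lemma \ref{lem-move}, and we normalize $\|A^kv\|=1$. Then $\|v\|_{H^s}$, the norms $\|A^lv\|$ for $l\le k$, and the norms $\|\cN A^lv\|_{L^1(\Gamma)}$ for $l<k$ are bounded by a constant. It suffices to show that $\|v\|\le C\beta^\nu$ whenever the sum in \eqref{holder} is at most $\beta\in(0,1)$.

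\smallskip
{\bf Step 1: transport along a chain.} We claim that there is $M_1>0$ such that, for all $x\in\R^N$, $\theta\in\Sph$ and large $\mu$,
\begin{equation}\label{coef}
\Big|\int_\Omega v(y)\,\Phi_0[1](y-x)\,dy\Big|\le C\big(\mu^{M_1}\beta+e^{-c\mu}\big).
\end{equation}
If $\dist(x,\Omega)\ge d$, this follows from Lemma \ref{lem-move}. Otherwise we use \eqref{margin}. Changing $\theta$ into $-\theta$ conjugates the integral, so we may assume that $\theta'=\theta$.

Define polynomials $c_j(\lambda)$ in an auxiliary variable $\lambda$ by
\[
c_0:=0,\qquad c_1:=1/a_+,\qquad a_+c_{j+1}:=(\lambda-m_0)c_j-a_-c_{j-1}.
\]
For $j\ge1$ the degree of $c_j$ is $j-1$. Its coefficients are holomorphic in $\Sigma$, and they grow at most polynomially because $b=0$. Set
\[
\sum_{l=0}^{n-1}\lambda^lW_l:=\sum_{j=1}^n\Phi_j[c_j(\lambda)](\cdot-x),\qquad
\sum_{l=0}^n\lambda^lV_l:=\big(\Phi_{n+1}[a_-c_n(\lambda)]-\Phi_n[a_+c_{n+1}(\lambda)]\big)(\cdot-x).
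\]
By \eqref{three} and the recursion, $(L-\lambda)\sum\lambda^lW_l=\Phi_0[1](\cdot-x)+\sum\lambda^lV_l$. With $W_n:=0$, this means that
\[
LW_0=\Phi_0[1](\cdot-x)+V_0,\qquad LW_l-W_{l-1}=V_l\quad(1\le l\le n).
\]
We multiply the identity of index $l$ by $A^lv$, integrate over $\Omega$ and add. By \eqref{ibp},
\[
\int_\Omega v\,\Phi_0[1](\cdot-x)=\sum_{l=0}^{n-1}\int_\Gamma W_l\,\cN A^lv-\sum_{l=0}^n\int_\Omega V_l\,A^lv.
\]
By Lemma \ref{lem-move} and \eqref{margin}, $W_l=O(\mu^{M_1})$ on $\cO$, $W_l=O(e^{-c\mu})$ on $\Gamma\setminus\cO$, and $V_l=O(e^{-c\mu})$ on $\Omega$. This proves \eqref{coef}.

\smallskip
{\bf Step 2: the high frequencies.} Multiplying the integral in \eqref{coef} by $v(x)$ and integrating in $x$ gives $\int_{|\xi-\xi_0|<\omega/2}|\widehat v(\xi)|^2e^{-|\xi-\xi_0|^2/\omega}d\xi$. Therefore
\[
\int_{|\xi-\xi_0|<1}|\widehat v|^2\,d\xi\le C\big(|\xi_0|^{M_1}\beta+e^{-c|\xi_0|}\big).
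\]
This holds for large $|\xi_0|$, and trivially for the other $\xi_0$. We cover $\{r<|\xi|<r'\}$ by unit balls and use the $H^s$ bound for $|\xi|\ge r'$. For $r\ge0$ and $r'\ge1$ we obtain
\[
\int_{|\xi|>r}|\widehat v|^2\,d\xi\le C\big(e^{-c_1r}+(r')^{M_1+N}\beta+(r')^{-2s}\big),
\]
with a fixed $c_1>0$. The choice $r'=\beta^{-1/(M_1+N+2s)}$ gives $\nu_1>0$ such that
\begin{equation}\label{tail}
\int_{|\xi|>r}|\widehat v|^2\,d\xi\le C\big(e^{-c_1r}+\beta^{\nu_1}\big)\qquad\text{for all }r\ge0.
\end{equation}

\smallskip
{\bf Step 3: the low frequencies.} Define $r_1$ by $e^{-c_1r_1}=\beta^{\nu_1}$, and $v_1$ by $\widehat v_1:=\widehat v\,\chi_{\{|\xi|\le r_1\}}$. By \eqref{tail},
\[
\|v-v_1\|_{L^2(\R^N)}^2\le C\beta^{\nu_1},\qquad\int_{|\xi|>r}|\widehat v_1|^2\,d\xi\le Ce^{-c_1r}\quad\text{for all }r\ge0.
\]
So the entire function $v_1$ and its gradient are bounded in the tube $|\im z|\le c_1/4$, uniformly in $\beta$. Since $v$ vanishes outside $\Omega$, we have $\|v_1\|_{L^2(\R^N\setminus\Omega)}^2\le C\beta^{\nu_1}$. With the gradient bound, this gives $|v_1(x)|\le C\beta^{\nu_1/(N+2)}$ for real $x$ with $|x|\ge R+1$.

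We apply the two-constants theorem in the first variable, the others being real and fixed, in the strip $|\im z_1|<c_1/4$ slit along $[R+1,\infty)$. The harmonic measure of the slit is bounded from below on $[-R,R]$. Hence $|v_1|\le C\beta^\nu$ in $\Omega$, for some $0<\nu\le\nu_1/2$. Thus $\|v\|\le C\beta^\nu$.
\end{proof}

\section{Proofs of the main results}\label{sec-4}

\begin{proof}[\bf Proof of Theorem \ref{th-criterion}]
We already know that $\ell=0$ for $s\ge\frac12$. In the first two steps we assume that $\ell<\infty$ and $T>18R\ell$, and we prove \eqref{obs}. Fix $18R\ell<\tau<T_1<T_2<T$.

\smallskip
{\bf Step 1: a backward estimate.} Let $\varphi\in L^2(\Omega)$ be nonzero, $\psi(t):=e^{-tA}\varphi$, and
\[
X:=\|\psi(T)\|_{L^1(\Omega)}+\int_0^T\|\cN\psi(t)\|_{L^1(\Gamma)}\,dt>0.
\]
By \eqref{duh},
\[
\widehat\varphi(\zeta)=e^{Tm(\zeta)}\widehat\psi(\zeta,T)-\int_0^Te^{tm(\zeta)}\widehat{\cN\psi}(\zeta,t)\,dt.
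\]
Hence $|\widehat\varphi(\zeta)|\le Xe^{R|\im\zeta|}$ on $E$. Proposition \ref{prop-PL} gives $|\widehat\varphi|\le CXe^{\tau m}$ on $\R^N$. Since $T_1>\tau$, it follows that $\|p_{T_1}*\varphi\|_{L^2(\R^N)}\le CX$. Then \eqref{duh2} yields $\|\psi(T_1)\|_{L^1(\Omega)}\le CX$, and \eqref{ultra} yields
\begin{equation}\label{back}
\|\psi(T_2)\|\le C\Big(\|\psi(T)\|+\int_0^T\|\cN\psi(t)\|_{L^1(\Gamma)}\,dt\Big).
\end{equation}

\smallskip
{\bf Step 2: compactness and uniqueness.} If \eqref{obs} fails, there are $\psi_n(t)=e^{-tA}\varphi_n$ with $\|\psi_n(T)\|=1$ and $\int_0^T\|\cN\psi_n\|_{L^1(\Gamma)}\,dt\to0$. By \eqref{back}, a subsequence of $\psi_n(T_2)$ converges weakly to some $v\in L^2(\Omega)$. For $t>0$, the operator $e^{-tA}$ is compact from $L^2(\Omega)$ to $D(A)$. Hence $\|e^{-(T-T_2)A}v\|=1$, and $v\ne0$. By \eqref{adm} and Fatou's lemma, $\cN e^{-tA}v=0$ for $0<t<T-T_2$. By analyticity, this holds for all $t>0$.

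Let $\lambda$ be the least eigenvalue for which the spectral component $v_\lambda$ of $v$ is nonzero. Then $e^{\lambda t}e^{-tA}v\to v_\lambda$ in $D(A)$ as $t\to\infty$, so $\cN v_\lambda=0$. By \eqref{four}, $(m-\lambda)\widehat{v_\lambda}=0$ on $\CC^N$. Thus $v_\lambda=0$, a contradiction. We have proved that $T_0\le18R\ell$.

\smallskip
{\bf Step 3: the lower bound.} Assume that $\cC(T)<\infty$ and let $0<\ell'<\ell$. There is a sequence of points $\xi_0$, tending to infinity, with $\rho(\xi_0)\ge\ell'm(\xi_0)$. Take $\omega:=\rho(\xi_0)/2$. On the complex ball $|\zeta-\xi_0|<\omega$ we have $|e^{-tm}|\le1$ and, by \eqref{cara}, $|m|\le3m(\xi_0)$.

Choose $x_1$ and $0<d\le1$ with $B(x_1,3d)\subset\Omega$, and $\eta\in C_c^\infty(\Omega)$ equal to $1$ on $B(x_1,2d)$. The function $\Psi_0(x,t):=\Phi[e^{-tm}](x-x_1)$ solves $(\partial_t+L)\Psi_0=0$ in $\R^N$. For $\Psi:=\eta\Psi_0$, Lemma \ref{lem-packet} gives
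\[
|(\partial_t+L)\Psi|=\big|(\partial_t+L)((1-\eta)\Psi_0)\big|\le C|\xi_0|^{N+4}e^{-d^2\rho(\xi_0)/32}.
\]
Moreover, $\Psi(x_1,T)\ge ce^{-3Tm(\xi_0)}$ and $|\nabla\Psi|\le C|\xi_0|^{N+1}$. We insert these bounds in Lemma \ref{lem-quasi}, take logarithms, divide by $m(\xi_0)$ and pass to the limit. The result is $3T(1+N/2)\ge d^2\ell'/32$. Therefore $T_0\ge d^2\ell/(48(N+2))$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-radial}]
By Theorem \ref{th-criterion}, it suffices to show that, for large $|\xi|$,
\[
\rho(\xi)\le C\log|\xi|\quad\text{if }b=0,\qquad c|\xi|^\sigma\le\rho(\xi)\le C|\xi|^\sigma\quad\text{if }b>0.
\]
Let $Y:=C_1\log|\xi|$ in the first case and $Y:=C_1|\xi|^\sigma$ in the second one, and let $w:=|\xi|-iY$. If $C_1$ is large enough, Lemma \ref{lem-symbol} gives, for large $|\xi|$,
\[
|\widetilde m(w)|\ge|a_+(w)|e^{\delta Y}-C|\xi|^{2s}>3m(\xi).
\]
The point $w\xi/|\xi|$ is at distance $Y$ from $\xi$. So \eqref{cara} implies that $\rho(\xi)\le2Y$.

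Now let $b>0$ and $|\zeta-\xi|\le c_2|\xi|^\sigma$. By \eqref{bracket}, $[\zeta]\in\Sigma$ and $|\im[\zeta]|\le2c_2|\xi|^\sigma$. If $c_2$ is small, the terms $a_\pm e^{\pm i\delta w}$ of \eqref{decomp} are bounded by $1$ at $w=[\zeta]$. Hence $\re m(\zeta)>0$ for large $|\xi|$, and $\rho(\xi)\ge c_2|\xi|^\sigma$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-geom}]
(1) Let $k,\nu$ be as in Proposition \ref{prop-holder}. Let $\varphi\in L^2(\Omega)$, $\psi(t):=e^{-tA}\varphi$ and $F(t):=\cN\psi(t)|_\cO$. By \eqref{adm}, $F$ is smooth from $(0,\infty)$ to $L^1(\cO)$. We have $F^{(l)}=(-1)^l\cN A^l\psi$ and $\|F^{(k)}(t)\|_{L^1}\le Ct^{-k-1}\|\varphi\|$.

Let $0<\tau\le1$, $0<h\le\tau/2$ and $I:=\int_0^\tau\|F\|_{L^1}\,dt$. We compare $F$ on $[\tau-h,\tau]$ with its Taylor polynomial of degree $k-1$ at $\tau$. By the equivalence of norms on polynomials and by scaling,
\[
\sum_{l=0}^{k-1}\|F^{(l)}(\tau)\|_{L^1}\le C\big(h^{-k}I+h\tau^{-k-1}\|\varphi\|\big).
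\]
We apply \eqref{holder} to $\psi(\tau)$ and use $\|A^k\psi(\tau)\|\le C\tau^{-k}\|\varphi\|$. This gives a constant $C_1\ge2$ such that
\[
\|\psi(\tau)\|\le C_1\tau^{-k-1}h^\nu\big(h^{-k-1}I+\|\varphi\|\big).
\]
Let $M:=(k+1)^2/\nu$ and choose $h:=(2^{-M}\tau^{k+1}/C_1)^{1/\nu}\le\tau/2$. Then
\[
\|\psi(\tau)\|\le2^{-M}\|\varphi\|+C\tau^{-M}I.
\]
Using this with $\psi(\tau)$ in place of $\varphi$, we get
\[
(2\tau)^M\|\psi(2\tau)\|-\tau^M\|\psi(\tau)\|\le C\int_\tau^{2\tau}\|F(t)\|_{L^1}\,dt.
\]
For $T\le1$, we add these inequalities for $\tau=2^{-j}T$, $j\ge1$. We obtain \eqref{obs} with the constant $CT^{-M}$.

\smallskip
(2) Let $x_0,\dots,x_{n+1}$ be an unseen chain, with direction $\theta$. Choose $0<d\le\min\{1,\delta/2\}$ such that $B(x_j,3d)\subset\Omega$ for $1\le j\le n$, while $B(x_0,d)$ and $B(x_{n+1},d)$ do not meet $\Omega\cup\cO$. Let $\eta\in C_c^\infty(\Omega)$ be equal to $1$ on the balls $B(x_j,2d)$, $1\le j\le n$. Fix $\eps$ by Lemma \ref{lem-move}, with $k=n$.

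For $w\in D_\mu$, let $B=(B_1,\dots,B_n)(t,w)$ solve
\[
\partial_tB_j+m_0B_j+a_+B_{j+1}+a_-B_{j-1}=0,\qquad B(0,w)=(1,0,\dots,0),
\]
with the convention $B_0=B_{n+1}=0$. Fix $T_*>0$ and let $t\le T\le T_*$. Since $a_\pm\to0$ at infinity, we have $|e^{tm_0}B(t,w)-B(0,w)|\le\frac12$ on $D_\mu$ for $\mu\ge\mu_0(T_*)$. Hence $|B|\le2$ and $|\partial_tB|\le C\mu^{2s}$. For real $w$, we also have $\re B_1(T,w)\ge\frac12e^{-CT\mu^{2s}}$. Set
\[
\Psi_0(y,t):=\sum_{j=1}^n\Phi_{j-1}[B_j(t,\cdot)](y-x_1),\qquad\Psi:=\eta\Psi_0.
\]
By \eqref{three},
\[
(\partial_t+L)\Psi_0=\big(\Phi_{-1}[a_+B_1]+\Phi_n[a_-B_n]\big)(\cdot-x_1).
\]
These two packets are centered at $x_0$ and $x_{n+1}$. By Lemma \ref{lem-move}, they are $O(e^{-c\mu})$ on $\Omega\cup\cO$. By the same lemma, $(\partial_t+L)((1-\eta)\Psi_0)=O(e^{-c\mu})$ in $\R^N$, and
\[
|\Psi(x_1,T)|\ge ce^{-CT\mu^{2s}}-Ce^{-c\mu},\qquad|\nabla\Psi|\le C\mu^{N+1}.
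\]
Lemma \ref{lem-quasi} now shows that, for some constants $c,C>0$,
\[
1+\cC(T)\ge c\exp\big(c\mu-CT\mu^{2s}\big)\qquad\text{for all }T\le T_*,\ \mu\ge\mu_0(T_*).
\]
If $s<\frac12$, we let $\mu\to\infty$ and get $\cC(T)=\infty$ for all $T$, since $T_*$ is arbitrary. If $s=\frac12$, we get $\cC(T)=\infty$ for small $T$. If $s>\frac12$ and $T$ is small, we choose $\mu=(c/(2CT))^{1/(2s-1)}$.

\smallskip
(3) Let $\mathcal V$ be the set of values of $|P-P'|$ at its local maximum points $(P,P')$ in $\bOm\times\bOm$. Each such value is the maximum over a member of a countable base of open sets. So $\mathcal V$ is countable. We exclude the countably many $\delta$ for which $j\delta\in\mathcal V$ for some integer $j\ge1$.

Suppose that the jump control condition fails for $\cO_\eps$ at $(x,\theta)$. The closure $Z_\eps$ of $\Gamma\setminus\cO_\eps$ is at distance at least $\eps$ from $\Omega\cup\cO$. Let $y^\pm$ be the first point outside $\bOm$ of the sequence $x\pm j\delta\theta$, $j\ge1$. The earlier points are not in $Z_\eps$, and the later ones are outside $\bOm$ by convexity. Hence both $y^+$ and $y^-$ belong to $Z_\eps$.

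The points $P:=y^-+\delta\theta$ and $P':=y^+-\delta\theta$ lie in $\bOm$, and $|P-P'|=j\delta$ for an integer $j\ge0$. If $j=0$, a small translation of $y^-,P,y^+$ is an unseen chain. If $j\ge1$, then $(P,P')$ is not a local maximum point. So there is a strictly longer segment in $\bOm$, arbitrarily close to $[P,P']$. We contract it slightly towards a point of $\Omega$ and take a subsegment of length $j\delta$. This subsegment lies in $\Omega$. Extending it by $\delta$ on both sides, we reach points close to $y^\pm$, hence outside $\overline{\Omega\cup\cO}$. In both cases we have found an unseen chain.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-pos}]
The difference $z:=u-\overline u$ solves \eqref{eq-main} with the data $z_0$ and $h:=g-\overline g$.

(1) Let $T>T_0$ and $t_1:=\lambda_1^{-1}\log^+(\cC(T)\|z_0\|/\alpha)$. We take $h=0$ on $(0,t_1)$, and then a null control for $e^{-t_1A}z_0$ on $(t_1,t_1+T)$. It can be chosen with $\|h\|_{L^\infty}\le\cC(T)e^{-\lambda_1t_1}\|z_0\|\le\alpha$. Thus $g=\overline g+h\ge0$, and $T_{\min}\le T+t_1$.

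Conversely, assume that $T_{\min}<\infty$ for every $u_0$. Let $Y_n$ be the set of data that can be steered to zero in time $n$ by a control bounded by $n$. These sets cover $L^2(\Omega)$. They are convex and symmetric, and they are closed by \eqref{transp} and weak-$\star$ compactness. By Baire's theorem, some $Y_n$ contains a ball centered at $0$. Hence $T_0\le n$.

(2) Let $g\ge0$ be such that $z(T)=0$, that is,
\begin{equation}\label{hit}
P_Tg=P_T\overline g-e^{-TA}z_0.
\end{equation}
We shall use that $\|e^{-tA}f-f\|_{L^\infty}\le t\|Lf\|_{L^\infty}$ for $f\in C_c^\infty(\Omega)$.

Assume first that $w\ge0$. Then $(P_Tg,w)\ge0$. By \eqref{transp} and \eqref{adm}, $(P_T\overline g,w)\le T\|\overline g\|_{L^\infty}\|Aw\|_{L^1}$. Testing \eqref{hit} with $w$, we get $(z_0,w)\le TS\|Lw\|_{L^\infty}$. In particular $T\ge\tau_w$.

Assume now that $\dist(\supp w,\partial\Omega)>\delta$ and that $T\le(2\|L\eta\|_{L^\infty})^{-1}$. Then $\cN w=0$, and $\Omega':=\supp Lw$ is a compact subset of $\Omega$. For $t\le T$ we have $e^{-tA}\eta\ge\frac12$ on $\Omega'$. By positivity, \eqref{transp} and \eqref{hit},
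\[
\frac12\int_{\Omega'}P_tg\,dx\le(P_tg,e^{-(T-t)A}\eta)\le(P_Tg,\eta)\le S.
\]
Since $z(t)=e^{-tA}z_0-P_t\overline g+P_tg$, we obtain $\|z(t)\|_{L^1(\Omega')}\le3S$. Finally, we take $\varphi=Aw$ in \eqref{transp} and integrate in time. Using $\cN w=0$ and $z(T)=0$, we find
\[
(z_0,w)=\int_0^T(z(t),Aw)\,dt\le3TS\|Lw\|_{L^\infty}.
\]
Hence $T\ge\tau_w$, and the theorem is proved.
\end{proof}

\section{Concluding remarks}\label{sec-5}

For kernels with a finite horizon, the order $s$ alone does not decide the exterior controllability. With controls on the whole collar, the deciding quantity is the distance from the real frequencies to the undamped complex ones. With controls on a part of the collar, for the kernels \eqref{radial} with $b=0$, the geometry of the jumps of maximal length also comes into play. The following questions are not settled here.

\begin{itemize}
\item[1.] \textbf{Small control regions when $s\ge\frac12$.} In the presence of an unseen chain, Theorem \ref{th-geom} excludes small times for $s=\frac12$ and a polynomial cost for $s>\frac12$. It does not say whether null controllability holds in large time in the first case, or in any time in the second one. When $\delta<\diam\Omega$, we do not know in general whether eigenfunctions have the unique continuation property from an arbitrary open subset of $\Gamma$.

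\item[2.] \textbf{Exact constants.} Theorem \ref{th-criterion} gives $T_0$ only up to constant factors, and the exponent $M$ in Theorem \ref{th-geom} is not optimal. It would be interesting to relate both to the number of jumps needed to leave $\Omega$.

\item[3.] \textbf{Controls in the minimal constrained time.} We have not studied the existence or the structure of non-negative controls at $T=T_{\min}$. The simulations of \cite{ABPWZ} show impulses for the fractional Laplacian. One may ask whether this behavior persists when the edge of the kernel transmits the singularities of the control into the domain.
\end{itemize}

\end{document}
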